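# Leave-p-out cross-validation in density estimation: an elementary proof of the oracle inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Celisse (2009) states two oracle inequalities for leave-$p$-out selection among projection estimators, one for bounded densities and one for square-integrable densities. This note treats both by one short argument, whose only concentration tool is the bound $e^x\le 1+x+x^2$ for $|x|\le1$. It needs neither Talagrand's inequality nor an inequality for $U$-statistics. The result holds for every $p$, with leading constant $(1+\varepsilon)n/(n-p)$ and a remainder of order $1/n$.

The square-integrable theorem is obtained in full. The bounded one is shown to be false as printed. It is proved here under an additional condition, which holds whenever the original proof is valid. Under the printed assumptions alone, the best possible remainder is shown to be of order $1/(\sqrt n\log n)$.

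**Keywords:** Density estimation, cross-validation, leave-$p$-out, oracle inequality, projection estimators, decoupling.

## 1 Introduction

This note concerns Theorems 4.1 and 4.2 of Celisse (2009) and the tools needed to prove them. Earlier approaches are reviewed first.

### 1.1 Model selection

An oracle inequality compares the risk of an estimator selected from the data with the smallest risk in a collection. For penalized projection estimators of a density, such results go back to Birgé and Massart (1997) and Barron et al. (1999). Massart (2007, Chapter 7) and Lerasle (2012) cover data-driven penalties. These works view the estimation error as the supremum of an empirical process and control it by inequalities of Talagrand type.

### 1.2 Cross-validation

Least-squares cross-validation for densities dates from Rudemo (1982). Celisse (2009) analyses its leave-$p$-out (Lpo) version by applying Talagrand's inequality on a truncation event and bounding the risk separately outside that event. Balancing the resulting constants restricts the range of $p$. The published version (Celisse, 2014) contains a different theorem, which holds with high probability and requires the oracle risk to be much larger than $(\log n)^2/n$.

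The closest later result is Theorem 5 of Arlot and Lerasle (2016). It covers all $p$ for bounded densities, provided the models are nested or the projections of the density are uniformly bounded. For polynomial collections, its remainder is of order $(\log n)^2/n$. Lerasle et al. (2016) follow a similar route for general kernels. These are the simplest earlier proofs known to me. Both combine Bernstein's inequality with the exponential inequality for degenerate $U$-statistics (Houdré and Reynaud-Bouret, 2003), which itself rests on Talagrand's inequality.

### 1.3 Main contributions

The main contribution is a proof that uses no outside concentration result. One lemma on sums of real independent variables, proved in a few lines, is applied three times. The key step concerns the degenerate $U$-statistic. Splitting the sample bounds it by a small multiple of the risk plus a small multiple of *itself*, so its tails never have to be estimated.

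Several ingredients are borrowed.

- Conditioning on the training set and averaging over splits is the method of van der Vaart et al. (2006). See also Rubin and van der Laan (2006) for least-squares density estimation.
- Convexity over splits is used by Rigollet and Tsybakov (2007) and Maillard et al. (2019).
- Decoupling by a random subset is classical (Bourgain and Tzafriri, 1987; Vershynin, 2018, Section 6.1). So is closing an estimate on itself, as in Rudelson (1999).
- Measuring fluctuations against each model's own risk, then summing negative powers of the risks, goes back to Li (1987).

The second contribution is a correction. Celisse's Theorem 4.1 relies on his Lemma 7.4, which is given without proof and fails for some non-nested models. A counterexample shows that the theorem fails too, and the correct remainder under its assumptions is determined.

Section 2 fixes notation, Section 3 states the results, and Section 4 discusses them. All proofs are in Section 5.

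## 2 Leave-p-out cross-validation

### 2.1 Statistical framework

Let $n\ge2$, and let $X,X_1,\dots,X_n$ be independent with law $P$ and density $s\in L^2([0,1])$. The norm and inner product of $L^2([0,1])$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The empirical measure is $P_n$.

Let $\{\varphi_\lambda\}_{\lambda\in\Lambda_n}$ be a finite family of bounded real functions. For each $m$ in a finite set $\mathcal M_n$, the model $S_m$ is spanned by an orthonormal subfamily $\{\varphi_\lambda\}_{\lambda\in\Lambda(m)}$ of size $D_m\ge1$. As in Celisse (2009), the collection may depend on $n$, and the whole family need not be orthonormal. With sums running over $\Lambda(m)$, put
$$
s_m=\sum_\lambda (P\varphi_\lambda)\varphi_\lambda,\qquad
\widehat s_m=\sum_\lambda (P_n\varphi_\lambda)\varphi_\lambda,\qquad
\phi_m=\sum_\lambda\varphi_\lambda^2,\qquad
v_m=\sum_\lambda\operatorname{Var}\varphi_\lambda(X).
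$$
Thus $s_m$ is the orthogonal projection of $s$ onto $S_m$, and $v_m=n\,\mathbb E\|\widehat s_m-s_m\|^2$.

### 2.2 Cross-validation

Fix $1\le p\le n-1$. For a test set $I\subset\{1,\dots,n\}$ of size $p$, let $P^I$ be the empirical measure of $(X_i)_{i\in I}$. Let $\widehat s_m^{(I)}$ be the projection estimator computed from the other observations. The Lpo criterion is
$$
\widehat R_p(m)=\binom np^{-1}\sum_{|I|=p}\Big(\|\widehat s_m^{(I)}\|^2-2P^I\widehat s_m^{(I)}\Big),
$$
and $\widehat m$ is any measurable minimizer of $\widehat R_p$ over $\mathcal M_n$.

## 3 Oracle inequalities

### 3.1 Preliminaries

The following assumptions are those of Celisse (2009). The constants $\Phi,\xi>0$ and $\delta\ge0$ are common to all models.

- **(Reg)** $\|\phi_m\|_\infty\le\Phi n/(\log n)^2$.
- **(Reg2)** $\big\|\sum_{\lambda\in\Lambda(m)}|\varphi_\lambda|\big\|_\infty\le\sqrt{\Phi n}/\log n$.
- **(Reg3)** $\|\phi_m\|_\infty\le\Phi D_m$.
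- **(Ad)** $v_m\ge\xi D_m$ whenever $D_m\ge2$.
- **(Pol)** For each $D\ge1$, at most $D^\delta$ models have dimension $D$.

That paper also takes $n\ge29$, $\alpha,\beta\in(0,1)$, and a parameter $\zeta\in(0,1-2^{-8})$ such that
$$
\frac{4\zeta}{1+3\zeta}+\frac2n<1-\frac{2}{\zeta(n-1)-2}<1.
$$
It then restricts $p$ by
$$
\textbf{(Ran)}\qquad \frac{4\zeta}{1+3\zeta}+\frac2n\,\frac{1+\zeta}{1+3\zeta}+\alpha\le\frac pn\le1-\frac{2}{\zeta(n-1)-2}-\beta .
$$
Under (Reg), (Reg2), (Ad), (Pol) and (Ran), it asserts that
$$
\mathbb E\|s-\widehat s_{\widehat m}\|^2\le\Gamma\min_m\mathbb E\|s-\widehat s_m\|^2+\frac\kappa n, \tag{1}
$$
with $\Gamma=\Gamma(\zeta,\alpha,\beta)$ and $\kappa$ independent of $n$. Its Theorem 4.1 claims this for bounded $s$. Its Theorem 4.2 claims it for $s\in L^2$ under (Reg3).

The bounded case needs one more assumption, which weakens condition (13) of Lerasle et al. (2016).

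- **(Osc)** There is a constant $A$ such that, for all $m,m'$, the function $t=s_m-s_{m'}$ satisfies
$$(t(X)-Pt)^2\le A\big(D_m+D_{m'}+n\|t\|^2\big)\quad\text{almost surely.}$$

### 3.2 Main results

**Theorem 3.1.** *Assume (Reg), (Ad), (Pol), and one of the following:*

*(a) $s$ is bounded and (Osc) holds;*

*(b) $s\in L^2([0,1])$ and (Reg3) holds.*

*Then for every $\varepsilon>0$, $n\ge2$ and $1\le p\le n-1$,*
$$
\mathbb E\|s-\widehat s_{\widehat m}\|^2\le(1+\varepsilon)\frac{n}{n-p}\min_m\mathbb E\|s-\widehat s_m\|^2+\frac\kappa n. \tag{2}
$$
*The constant $\kappa$ depends only on $\varepsilon,\Phi,\xi,\delta$, together with $\|s\|_\infty$ and $A$ in case (a), or $\|s\|$ in case (b).*

The proof is in Section 5.1.

**Remarks.**

- (Ran) implies $n/(n-p)\le1/\beta$. Taking $\varepsilon=1$ therefore gives (1) with $\Gamma=2/\beta$. Assumption (Reg2) and the lower bound on $p$ are not needed.
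- Celisse's notation omits $\xi$ from the arguments of $\kappa$, although the constants $\Sigma_1,\Sigma_2$ in his proof depend on it. Section 5.3 shows that this dependence is unavoidable.

**Examples.** Under (Reg), assumption (Osc) holds in each of the following situations.

- *Nested models, or models drawn from one orthonormal system.* The Cauchy–Schwarz inequality gives $t^2\le(\phi_m+\phi_{m'})\|t\|^2$.
- *Uniformly bounded projections $s_m$.* This includes histograms on arbitrary partitions, for which $\|s_m\|_\infty\le\|s\|_\infty$.
- *Collections satisfying (Reg3).* Here $\|s_m\|_\infty^2\le\Phi D_m\|s\|^2$. This covers the three collections behind the adaptivity results of Celisse (2009).
- *Every collection for which Celisse's Lemma 7.4 is true.* That lemma asserts in particular that, for all $t\in S_m+S_{m'}$,
$$
\big((P_n-P)t\big)^2\le2\|t\|^2\big(\|\widehat s_m-s_m\|^2+\|\widehat s_{m'}-s_{m'}\|^2\big). \tag{3}
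$$
One always has $\|\widehat s_m-s_m\|^2\le4\|\phi_m\|_\infty$. Evaluating (3) at $X_1=\dots=X_n$ thus gives (Osc) with $A=16\Phi/(\log2)^2$. Almost sure validity of (3) is enough, since both sides are continuous in the vectors $(\varphi_\lambda(X_i))_\lambda$, whose joint support is a product.

The next result describes what happens without (Osc).

**Theorem 3.2.**

*(i) If $s$ is bounded and (Reg), (Ad) and (Pol) hold, then (2) holds with $\kappa/n$ replaced by $\kappa/(\sqrt n\log n)$, where $\kappa=\kappa(\varepsilon,\Phi,\xi,\delta,\|s\|_\infty)$.*

*(ii) Let $s=1$. For every $n\ge400$, there is a collection satisfying (Reg), (Reg2), (Ad) and (Pol), with $\Phi=29^2$, $\xi=1/2$ and $\delta=1$, such that for all $1\le p\le n/2$,*
$$
\min_m\mathbb E\|s-\widehat s_m\|^2=0\qquad\text{and}\qquad\mathbb E\|s-\widehat s_{\widehat m}\|^2\ge\frac1{70\sqrt n\log n}.
$$

The proof is in Section 5.2. For large $n$, the values $p=\lfloor n/2\rfloor$ and $\zeta=\alpha=\beta=1/10$ meet all the requirements of Section 3.1. Part (ii) therefore disproves Celisse's Theorem 4.1 as printed, whatever the constants $\Gamma$ and $\kappa$.

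## 4 Conclusion

### 4.1 Summary of main contributions

One elementary argument proves Celisse's Theorem 4.2, and proves his Theorem 4.1 in every case where the original proof is valid. It extends both to all $p$, including leave-one-out. Changing a single estimate gives the optimal remainder under the printed assumptions of Theorem 4.1.

### 4.2 Discussion

The parameter $p$ enters only through the risk of one fixed estimator trained on $n-p$ points. The fluctuation terms do not involve $p$, which is why no condition like (Ran) appears.

Like (1), the bounds given here are in expectation and use (Ad). They do not replace the high-probability bounds of Arlot and Lerasle (2016), which do not require (Ad) and also cover $V$-fold procedures.

## 5 Proofs

### 5.1 Theorem 3.1

#### 5.1.1 Preliminaries

**Notation.** The letter $C$ denotes constants that depend only on the parameters allowed for $\kappa$. For a given $m$, put
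$$
Y_i=\sum_{\lambda\in\Lambda(m)}\big(\varphi_\lambda(X_i)-P\varphi_\lambda\big)\varphi_\lambda .
$$
These are i.i.d. centered vectors of $S_m$ satisfying
$$
\mathbb E\|Y_i\|^2=v_m,\qquad \widehat s_m=s_m+\frac1n\sum_iY_i,\qquad \langle Y_i,u\rangle=u(X_i)-Pu\quad(u\in S_m).
$$
Define
$$
b_m=n\|s-s_m\|^2,\qquad T_m=\frac1n\sum_i\|Y_i\|^2,\qquad W_m=\frac1n\sum_{i\ne j}\langle Y_i,Y_j\rangle ,
$$
$$
\ell_m=n\|s-\widehat s_m\|^2=b_m+T_m+W_m,\qquad r_m=1+\mathbb E\ell_m=1+b_m+v_m. \tag{4}
$$
Let $o\in\mathcal M_n$ minimize $r_m$, and set
$$
t_m=s_m-s_o,\qquad H_m=\sum_i\big(t_m(X_i)-Pt_m\big).
$$
All these random variables are bounded, so every expectation below is finite.

**Elementary bounds.** For every $m$ and every $u\in S_m$,
$$
D_m\le Cr_m,\qquad n\|t_m\|^2\le4r_m,\qquad\|Y_i\|^2\le Cn,\qquad Pu^2\le C\sqrt{r_m}\,\|u\|^2. \tag{5}
$$
The first bound follows from (Ad) and $r_m\ge1$. The second follows from $n\|t_m\|^2\le2b_m+2b_o$ and $r_o\le r_m$. For the third, use (Reg) together with $\|Y_i\|\le\sqrt{\phi_m(X_i)}+\|s_m\|$ and $\|s_m\|^2\le P\phi_m$.

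The fourth is immediate when $s$ is bounded. In case (b), the Cauchy–Schwarz inequality gives $Pu^2\le\|s\|\,\|u\|\,\|u\|_\infty$ and
$$
\|u\|_\infty\le\|\phi_m\|_\infty^{1/2}\|u\|\le C\sqrt{r_m}\,\|u\|. \tag{6}
$$

**Lemma 5.1.** *Assume (Pol), and let $K,\eta>0$. For each $m$, let $\rho_m\ge D_m/K$ be a number, and let $Z_m$ be a finite sum of independent centered real variables. Suppose that the absolute values of the summands and the standard deviation of $Z_m$ are at most $K\rho_m^{3/4}$. Then*
$$
\mathbb E\max_m\big(|Z_m|-\eta\rho_m\big)\le C(K,\eta,\delta).
$$

No independence between different $m$ is required. The proof is in Section 5.1.4.

#### 5.1.2 Outline of the strategy

Put $\eta=\varepsilon/(12(1+\varepsilon))$ and $\bar r=\mathbb E\,r_{\widehat m}$. Step 1 compares $\widehat m$ with $o$. Step 2 uses Lemma 5.1 to bound each of three fluctuation terms by $\eta\bar r+C$. Step 3 absorbs $\bar r$ into the risk of the selected estimator.

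#### 5.1.3 Proof of Theorem 3.1

**Step 1: comparison with the oracle.** For $|I|=p$ and $u=\widehat s_m^{(I)}$,
$$
\|u\|^2-2P^Iu=\|s-u\|^2-\|s\|^2-2(P^I-P)s_m-\frac{2}{p(n-p)}\sum_{i\in I,\,j\notin I}\langle Y_i,Y_j\rangle .
$$
Average this identity over $I$. By symmetry, all ordered pairs $i\ne j$ receive the same weight. Writing $\bar\ell_m$ for the average of $n\|s-\widehat s_m^{(I)}\|^2$, one gets
$$
n\widehat R_p(m)=\bar\ell_m-2H_m-\frac{2n}{n-1}W_m+(\text{a term not depending on }m).
$$
Since $\widehat s_m$ is the average of the $\widehat s_m^{(I)}$, convexity gives $\ell_m\le\bar\ell_m$. Moreover $H_o=0$, $\mathbb EW_o=0$, and $\mathbb E\bar\ell_o=b_o+\frac n{n-p}v_o$. Taking expectations in $\widehat R_p(\widehat m)\le\widehat R_p(o)$ therefore yields
$$
\mathbb E\ell_{\widehat m}\le\frac n{n-p}\mathbb E\ell_o+2\,\mathbb EH_{\widehat m}+4\,\mathbb E|W_{\widehat m}|. \tag{7}
$$

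**Step 2: three applications of Lemma 5.1.**

*The diagonal term.* By (5), the summands $(\|Y_i\|^2-v_m)/n$ of $T_m-v_m$ are bounded by $C$, and $\operatorname{Var}T_m\le\mathbb E\|Y_1\|^4/n\le Cv_m$. The lemma with $\rho_m=r_m$ gives
$$
\mathbb E|T_{\widehat m}-v_{\widehat m}|\le\eta\bar r+C. \tag{8}
$$

*The linear term.* In case (a), (Osc) and (5) bound the summands of $H_m$ by $C\sqrt{r_m}$, and $\operatorname{Var}H_m\le n\|s\|_\infty\|t_m\|^2\le Cr_m$.

In case (b), (6) bounds $\|s_m\|_\infty$ and $\|s_o\|_\infty$, and hence $\|t_m\|_\infty$, by $C\sqrt{r_m}$. Writing $s=s_m+(s-s_m)$ then gives
$$
\operatorname{Var}H_m\le n\int s\,t_m^2\le n\|s_m\|_\infty\|t_m\|^2+n\|s-s_m\|\,\|t_m\|\,\|t_m\|_\infty\le Cr_m^{3/2}.
$$
In both cases, the lemma with $\rho_m=r_m$ gives
$$
\mathbb EH_{\widehat m}\le\eta\bar r+C. \tag{9}
$$

*The off-diagonal term.* For a subset $I\subset\{1,\dots,n\}$ of any size, put
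$$
u_m^I=\frac1{\sqrt n}\sum_{j\notin I}Y_j,\qquad Z_m^I=\frac1{\sqrt n}\sum_{i\in I}\langle Y_i,u_m^I\rangle .
$$
Conditionally on $(X_j)_{j\notin I}$, the summands of $Z_m^I$ are independent and centered. By (5), they are bounded by $C\|u_m^I\|$, and their variances add up to at most $C\sqrt{r_m}\|u_m^I\|^2$. The lemma thus applies conditionally, with $\rho_m=r_m+\|u_m^I\|^2$, a nonrandom $K$, and $\eta/9$ in place of $\eta$. Integrating its conclusion gives
$$
\mathbb E|Z_{\widehat m}^I|\le\frac\eta9\Big(\bar r+\mathbb E\|u_{\widehat m}^I\|^2\Big)+C. \tag{10}
$$
A uniformly chosen subset contains each index independently with probability $1/2$. Hence, for every $m$ and every sample,
$$
2^{-n}\sum_IZ_m^I=\frac{W_m}4,\qquad 2^{-n}\sum_I\|u_m^I\|^2=\frac{T_m}2+\frac{W_m}4 .
$$
Average (10) over all $I$, noting that $\widehat m$ does not depend on $I$. Since $\mathbb ET_{\widehat m}\le2\bar r+C$ by (8),
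$$
\mathbb E|W_{\widehat m}|\le\frac\eta9\Big(4\bar r+2\,\mathbb ET_{\widehat m}+\mathbb E|W_{\widehat m}|\Big)+C\le\frac{8\eta}9\bar r+\frac19\mathbb E|W_{\widehat m}|+C .
$$
Rearranging gives
$$
\mathbb E|W_{\widehat m}|\le\eta\bar r+C. \tag{11}
$$

**Step 3: conclusion.** By (4), $r_m=1+\ell_m-(T_m-v_m)-W_m$. So (8) and (11) give $\bar r\le\mathbb E\ell_{\widehat m}+2\eta\bar r+C$, and therefore $\bar r\le2\,\mathbb E\ell_{\widehat m}+C$. Substituting (9) and (11) into (7) now yields
$$
(1-12\eta)\,\mathbb E\ell_{\widehat m}\le\frac n{n-p}\mathbb E\ell_o+C .
$$
Since $1-12\eta=(1+\varepsilon)^{-1}$, this is (2). ∎

#### 5.1.4 Proof of Lemma 5.1

Put $\tau=K\rho_m^{3/4}$. Independence and the inequality $e^x\le1+x+x^2$ on $[-1,1]$ give
$$
\mathbb Ee^{\pm Z_m/\tau}\le \exp\big(\operatorname{Var}(Z_m)/\tau^2\big)\le e.
$$
Since $x_+\le e^{x-1}$ for all real $x$,
$$
\mathbb E\big(|Z_m|-\eta\rho_m\big)_+\le2\tau e^{-\eta\rho_m/\tau}=2K\rho_m^{3/4}e^{-\eta\rho_m^{1/4}/K}\le C'\rho_m^{-\delta-2}\le C''D_m^{-\delta-2},
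$$
where $C'$ and $C''$ depend only on $K,\eta,\delta$. By (Pol), the sum over $m$ is at most $C''\sum_{D\ge1}D^{-2}$. ∎

### 5.2 Theorem 3.2

#### 5.2.1 Proof of the upper bound

Assumption (Osc) was used only for (9), so only that estimate has to be replaced.

By (Reg), $\|s_m\|_\infty\le\|s\|\sqrt{\Phi n}/\log n$ for every $m$. The summands of $H_m$ are therefore bounded by $L=4\|s\|\sqrt{\Phi n}/\log n$. As before, $\operatorname{Var}H_m\le4\|s\|_\infty r_m$. Note also that $1\le\|s\|\le\|s\|_\infty$.

Put $\mu=(\log n)/(4L)$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives
$$
\mathbb Ee^{\mu H_m}\le\exp\big(4\|s\|_\infty\,\mu^2n^{1/4}r_m\big).
$$
Since $\mu n^{1/4}\to0$, the right-hand side is at most $e^{\mu\eta r_m}$ once $n\ge n_0(\eta,\Phi,\|s\|_\infty)$. Also $D_m=\int\phi_m\le Cn$, so (Pol) implies $\log|\mathcal M_n|\le C\log n$. For $n\ge n_0$, Jensen's inequality then gives
$$
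\mathbb E\max_m(H_m-\eta r_m)\le\frac1\mu\log\sum_m\mathbb Ee^{\mu(H_m-\eta r_m)}\le\frac{\log|\mathcal M_n|}\mu\le CL .
$$
For $n<n_0$, the same bound follows from $H_m\le n_0L$. Thus (9) holds with $C\sqrt n/\log n$ in place of $C$, and Step 3 completes the proof. ∎

#### 5.2.2 Proof of the lower bound

**Closed form of the criterion.** The following computation recovers Proposition 3.1 of Celisse (2009). For a basis function $\varphi$, let $V(\varphi)=P_n\varphi^2-(P_n\varphi)^2$. The mean of $\varphi(X_i)\varphi(X_j)$ over $i\ne j$ is $c=(P_n\varphi)^2-V(\varphi)/(n-1)$. By symmetry, $\varphi$ contributes $c+(P_n\varphi^2-c)/(n-p)-2c$ to the criterion. Hence
$$
\widehat R_p(m)=\sum_{\lambda\in\Lambda(m)}\Big(\theta V(\varphi_\lambda)-(P_n\varphi_\lambda)^2\Big),\qquad\theta=\frac{2n-p}{(n-1)(n-p)}. \tag{12}
$$
For $p\le n/2$ and $n\ge4$, one has $\theta\le4/n$.

**The collection.** The idea is to perturb the true density by a narrow spike, so that one observation in the spike makes a wrong model look best. Let
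$$
N=\lfloor\sqrt n/\log n\rfloor,\qquad h=25N,\qquad w=\frac1{4nh}.
$$
For $n\ge400$, one has $N\ge\sqrt n/(2\log n)$ and $h\le n/4$, so $\theta h\le1$. Choose disjoint intervals $J_1,\dots,J_N\subset[0,1/2]$ of length $w$, and define unit vectors
$$
\psi_j=\frac{1+h\mathbf 1_{J_j}}{\sqrt z},\qquad z=1+(2h+h^2)w\le1+\frac h{2n}.
$$
Cut $(1/2,1]$ into $N$ equal intervals. Let $g_k$ equal $\sqrt{2N}$ on the first half of the $k$-th interval, $-\sqrt{2N}$ on its second half, and $0$ elsewhere. The $g_k$ are orthonormal, and they are orthogonal to $1$ and to every $\psi_j$. Set
$$
S_0=\operatorname{span}(1),\qquad S_j=\operatorname{span}(\psi_j,g_1,\dots,g_N)\quad(1\le j\le N).
$$

**The assumptions.** There is one model of dimension $1$, and there are $N$ of dimension $N+1$. This gives (Pol) with $\delta=1$. For $j\ge1$, $v_j\ge N\ge D_j/2$, which gives (Ad). Finally,
$$
1+\sum_j|\psi_j|+\sum_k|g_k|\le1+N+h+\sqrt{2N}\le29N,
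$$
which gives (Reg2) and (Reg) with $\Phi=29^2$.

**The selected model.** Since $\widehat s_0=1=s$, the oracle risk is zero and $\widehat R_p(0)=-1$. Some interval $J_j$ contains an observation with probability
$$
1-(1-Nw)^n\ge1-e^{-1/100}.
$$
For such a $j$, put $x=P_n(J_j)\ge1/n$. Using (12), $\sum_kg_k^2\le2N$ and $\theta h\le1$,
$$
\widehat R_p(j)\le\frac{\theta h^2x-(1+hx)^2}{z}+2N\theta
\le-\frac{1+h/n}{1+h/(2n)}+\frac{8N}n
\le-1-\frac h{3n}+\frac{8N}n<-1 .
$$
So $\widehat m\ne0$ on this event. Every model $j\ge1$ has squared bias
$$
\|s-s_j\|^2=1-\frac{(1+hw)^2}z=\frac{h^2w(1-w)}z\ge\frac{h^2w}2\ge\frac{3N}n .
$$
Consequently
$$
\mathbb E\|s-\widehat s_{\widehat m}\|^2\ge3\big(1-e^{-1/100}\big)\frac Nn\ge\frac1{70\sqrt n\log n}.\qquad∎
$$

The failure of (3) can be seen directly in this example. Take $t=\mathbf 1_{J_1}\in S_0+S_1$ and a sample contained in $J_1$. The left-hand side is $(1-w)^2$, while the right-hand side is at most $2wh^2\le1/8$.

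### 5.3 Dependence of the remainder on ξ

Let $s=2\cdot\mathbf 1_{[0,1/2]}$ and fix $N\ge3$. Let $f_1,\dots,f_N$ be the first $N$ mean-zero Rademacher functions of $[0,1/2]$, scaled to take the values $\pm\sqrt2$ there and extended by zero. Let $S_j$ be spanned by $s/\sqrt2$, by $f_j$, and by $N-2$ analogous functions supported in $(1/2,1]$.

For large $n$, (Reg), (Reg2), (Reg3) and (Pol) hold with $\Phi=2$ and $\delta=1$, and (Ad) holds with $\xi=2/N$. Since $s_j=s$ for every $j$, (Osc) holds trivially.

Model $j$ has loss $(P_nf_j)^2$ and risk $2/n$. Because $P_nf_j^2=2$, formula (12) shows that Lpo selects a model with the largest loss. The central limit theorem and Fatou's lemma give
$$
\liminf_{n\to\infty}\,n\,\mathbb E\|s-\widehat s_{\widehat m}\|^2\ge2\,\mathbb E\max_{j\le N}G_j^2,
$$
where the $G_j$ are independent standard Gaussian variables. The right-hand side is unbounded in $N$. So (1) cannot hold with constants independent of $\xi$. ∎
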